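\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Defending Elections Against Misinformation: An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Protecting voters from misinformation means deciding which advertising channels to guard against an adversary who anticipates the choice. Wilder and Vorobeychik model this as a zero-sum game. Their main theorem states that alternating gradient steps with greedy responses gives the defender a 2-approximate minimax strategy, using a logarithmically larger budget. We give a short, self-contained proof of this theorem for both of their update rules, with the same budget and constants. One union bound serves both players, and a telescoping sum replaces the analysis of mirror ascent. We also observe that a change of variables in the algorithm lowers the factor from 2 to $e/(e-1)$.
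\end{abstract}

\section{Introduction}

An election can be distorted by false stories sent to voters through advertising channels. A platform may be able to counter such stories on some channels, but rarely on all of them. Since an attacker can avoid any fixed set of guarded channels, the platform should randomize.

\citet{wv} formulate this problem as a zero-sum game. Their central result (Theorem~5 in their paper) treats the general, \emph{nondisjoint} case, in which a voter may follow many channels. It shows that a simple iterative algorithm holds the attacker to about twice the value of the game. The proof develops online mirror ascent for continuous submodular functions, using a be-the-leader induction, Bregman divergences, local norms and a KKT computation. It also imports a gradient inequality for such functions, bounds on the mirror ascent parameters, and a rounding theorem for matroid polytopes.

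This raises a question: \emph{how much of this machinery does the guarantee need?} We keep the algorithm, and with it the plan of pairing a learning attacker with a responding defender. The rest reduces to a few lines of probability and calculus.

\begin{enumerate}
\item We read the partial derivatives of the payoff as probabilities of events concerning a single voter. The same union bound then controls the attacker's gradient step and the defender's greedy step.

\item We use no mirror ascent theory. The union bound weights the derivative for channel $u$ by $1-x_u$, the probability that the attacker is not already using $u$. Keeping this weight lets us analyze the exponentiated update directly: its cap at 1 is handled by the inequality $xe^{1-x}\le 1$. This also repairs a step of the original proof, which treats that update as an entropic projection.

\item As a supplement, not needed for the main theorem, we show that substituting $1-e^{-x}$ for $x$ improves the factor to $e/(e-1)$.
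\end{enumerate}

\section{Problem Formulation}

There is a set $V$ of $n$ voters and a set $C$ of $m$ channels. The attacker picks a set $A$ of at most $k=k_a$ channels and the defender picks a set $S$ of at most $k_d$ channels, where $1\le k,k_d\le m$ are integers. An attacked channel $u$ sways voter $v$ with probability $p_{uv}$, and a defended channel immunizes $v$ with probability $q_{uv}$, all independently. The weight $\theta_v$ indicates whether $v$ initially opposes the attacker's candidate. The attacker gains, and the defender loses,
\[
f(S,A)=\sum_{v\in V}\theta_v\prod_{u\in S}(1-q_{uv})\Big(1-\prod_{u\in A}(1-p_{uv})\Big).
\]
We allow any $\theta_v\in[0,1]$, which includes the stochastic model of preferences of \citet{wv}. We do not treat their asymmetric and adversarial models.

For a distribution $\sigma$ over sets of channels, let
\[
\mathrm{val}(\sigma)=\max_{|A|\le k}\ \E_{S\sim\sigma}[f(S,A)].
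\]
Since $f$ is nondecreasing in $A$, the maximum is attained with $|A|=k$. The value $\tau$ of the game is the minimum of $\mathrm{val}(\sigma)$ over distributions on sets of size at most $k_d$, and $\sigma^*$ denotes a minimizer.

Let $b=\max_u\sum_v\theta_vp_{uv}$ be the largest payoff obtainable from one channel. We assume $b>0$ and $m\ge2$. Otherwise either $f=0$ or the algorithm below guards the only channel, so its output is optimal.

\section{Related Work}

Two lines of work bear on this paper. The first concerns influence and elections. \citet{castiglioni} study manipulation through a social network from the manipulator's side, and \citet{hatano} study a non-zero-sum leader--follower game on a bipartite influence graph. The game, algorithm and main theorem considered here are due to \citet{wv}. We know of no later proof of that theorem.

The second is submodular optimization, from which we borrow several ideas. \citet{hassani} obtain the factor 2 for gradient methods from diminishing-returns inequalities, of which Lemma~\ref{lem:cover}(a,b) are special cases. Reading derivatives as probabilities is familiar from the Margulis--Russo formula. \citet{chen} give the online guarantee for the Euclidean update. For that update we use, as they do, the squared-distance argument of \citet{zinkevich}. Our logarithmic potential is the usual one for multiplicative updates \citep{kivinen}. Lemma~\ref{lem:cover}(c) is the pipage step of \citet{ageev}, and the greedy recursion is that of \citet{nemhauser}. What we add is the direct treatment of the capped update and the reduction of the whole argument to these few steps, each proved below.

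The substitution $1-e^{-x}$, and its concavity for coverage functions, come from \citet{dughmi}. Online algorithms with factor $1-1/e$ are known through concave relaxations \citep{sisalem} and through sampling with replacement \citep{pasteris,nikolaou}. Theorem~\ref{thm:concave} applies these ideas to the present game.

\section{Nondisjoint populations}

The algorithm maintains a point of $\X=\{x\in[0,1]^m:\sum_ux_u\le k\}$, representing an attacker who uses each channel $u$ independently with probability $x_u$. Against a set $S$, this attacker earns
\[
F(x|S)=\sum_{v\in V}\theta_v\prod_{u\in S}(1-q_{uv})\Big(1-\prod_{u\in C}(1-p_{uv}x_u)\Big).
\]
Writing $1_A$ for the indicator vector of $A$, we have $F(1_A|S)=f(S,A)$. Differentiating shows that $0\le\partial_uF(x|S)\le b$ for all $S\subseteq C$ and $x\in[0,1]^m$.

\begin{algorithm}[ht]
\caption{OnlineGradient \citep{wv}, with $\eta>0$ and $0<\epsilon<n$}\label{alg}
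\begin{algorithmic}[1]
\State $x^1_u=k/m$ for all $u$
\For{$t=1,\dots,T$}
\State Build $S^t$ from $\emptyset$ in $\lceil k_d\ln(n/\epsilon)\rceil$ greedy steps, each adding a channel that lowers $F(x^t|\cdot)$ most
\State $\nabla^t=\nabla F(x^t|S^t)$
\State \emph{Euclidean update:} $x^{t+1}$ is the point of $\X$ nearest to $x^t+\eta\nabla^t$; or
\State \emph{exponentiated update:} $y_u=\min\{x^t_ue^{\eta\nabla^t_u},1\}$ and $x^{t+1}=ky/\|y\|_1$
\EndFor
\State \Return the uniform distribution $\hat\sigma_T$ on $S^1,\dots,S^T$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses one of its two updates throughout.\footnote{The original pseudocode mixes the indices $t-1$ and $t$, and sets $x^0_u=1/(mk)$ without defining $x^1$. As in the original analysis, we take the response and the gradient at the same point. We let $x^1$ be $x^0$ rescaled to total mass $k$.} Our analysis rests on the fact that both players face a function of the same form. Call
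\[
H(x)=\sum_{v\in V}c_v\Big(1-\prod_{u\in C}(1-r_{uv}x_u)\Big),\qquad c_v\ge0,\quad r_{uv}\in[0,1],
\]
a \emph{coverage polynomial}. The attacker covers voters using $r=p$, and the defender covers them using $r=q$. All proofs are in the appendix.

\begin{lemma}\label{lem:cover}
Let $H$ be a coverage polynomial and let $x\in[0,1]^m$.
\begin{enumerate}
\item[(a)] $H(1_A)\le H(x)+\sum_{u\in A}(1-x_u)\,\partial_uH(x)$ for every $A\subseteq C$.
\item[(b)] $x\cdot\nabla H(x)\le H(x)$.
\item[(c)] If $x\in\X$, then $H(x)\le H(1_A)$ for some $A$ with $|A|=k$.
\end{enumerate}
\end{lemma}

Consider the attacker first. By (a) and (b), when an attack $A$ earns much more than twice the current payoff, the update moves $x^t$ toward $1_A$. There is only a bounded distance to travel, so this cannot happen on average.

\begin{lemma}\label{lem:attacker}
For every $A$ with $|A|=k$,
\[
\frac1T\sum_{t=1}^T f(S^t,A)\le\frac2T\sum_{t=1}^T F(x^t|S^t)+\Delta,
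\]
where
\[
\Delta=\begin{cases}
\dfrac{k}{2\eta T}+\dfrac{\eta mb^2}{2}&\text{for the Euclidean update,}\\[2ex]
\dfrac{k\ln(m/k)}{\eta T}+\eta kb^2&\text{for the exponentiated update with }\eta b\le1.
\end{cases}
\]
\end{lemma}

The exponentiated update needs its own argument because it is not a mirror ascent step. For example, take $k=2$, $x^t=(1,\frac12,\frac12)$ and $\eta\nabla^t_u=\ln2$ for all $u$. Entropic projection of $(2,1,1)$ onto $\X$ returns $x^t$, whereas the update returns $(\frac23,\frac23,\frac23)$.

For the defender, part (a) says that each greedy step closes at least a $1/k_d$ fraction of the gap to a best response.

\begin{lemma}\label{lem:defender}
For every $x\in[0,1]^m$, the set $S$ built by $\lceil k_d\ln(n/\epsilon)\rceil$ greedy steps on $F(x|\cdot)$ satisfies $F(x|S)\le\min_{|B|\le k_d}F(x|B)+\epsilon$.
\end{lemma}

By part (c), this minimum is at most $\tau$ when $x\in\X$, and the main theorem follows. We use the constants of the original statement: $L=b\sqrt m$ and $D=\sqrt k$ for the Euclidean update, and $L=b$ and $D=k\ln m$ for the exponentiated update.

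\begin{theorem}\label{thm:main}
The output of Algorithm~\ref{alg} is supported on sets of at most $\lceil k_d\ln(n/\epsilon)\rceil$ channels and satisfies $\mathrm{val}(\hat\sigma_T)\le2(\tau+\epsilon)+\Delta$, with $\eta$ and $\Delta$ as in Lemma~\ref{lem:attacker}. In particular, take $\eta=D/(L\sqrt T)$ for the Euclidean update or $\eta=1/(L\sqrt{2T})$ for the exponentiated update. Then, for every $T\ge1$,
\[
\max_{|A|\le k_a}\ \E_{S\sim\hat\sigma_T}[f(S,A)]\le2\Big(\tau+\epsilon+\frac{\sqrt2LD}{\sqrt T}\Big).
\]
\end{theorem}

The display is Theorem~5 of \citet{wv}.\footnote{That statement leaves $\eta$ implicit. Their appendix quotes $\eta=1/(L\sqrt{2T})$ and concludes by optimizing over $\eta$. We use the quoted value for the exponentiated update and the optimized value for the Euclidean one. In the Euclidean case, $\Delta$ is smaller at every $\eta$ than the error $D^2/(\eta T)+2\eta L^2$ that their argument gives.} Running greedy with accuracy $\epsilon/4$ and taking $T\ge32L^2D^2/\epsilon^2$ gives $\mathrm{val}(\hat\sigma_T)\le2\tau+\epsilon$.

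\section{Concave payoffs}

The factor 2 arises because (a) and (b) each cost one copy of $F$. If we are willing to alter the algorithm, we can use concavity instead. Define $G(x|S)=F(z|S)$, where $z_u=1-e^{-x_u}$.

\begin{theorem}\label{thm:concave}
Run Algorithm~\ref{alg} with $G$ in place of $F$, the Euclidean update, and $\eta=D/(L\sqrt T)$. Then
\[
\mathrm{val}(\hat\sigma_T)\le\frac{e}{e-1}\Big(\tau+\epsilon+\frac{LD}{\sqrt T}\Big).
\]
\end{theorem}

The defender's budget and the asymptotic cost of an iteration are unchanged.

\medskip
\noindent\textbf{Conclusion:} The guarantee for nondisjoint populations follows from three elementary facts about one polynomial, a telescoping sum and the greedy recursion. The argument applies to both update rules as they are implemented, and a change of variables improves the approximation factor.

\appendix

\section{Coverage polynomials}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
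Parts (a) and (b) are linear in $H$, so consider one voter of weight 1 and drop the index $v$. Put each channel $u$ in a random set $R$ with probability $x_u$ and in a random set $P$ with probability $r_u$, all independently. Then $H(x)=\Pr[R\cap P\ne\emptyset]$ and $H(1_A)=\Pr[A\cap P\neq\emptyset]$. Since $\partial_uH(x)=r_u\prod_{w\ne u}(1-r_wx_w)$,
\[
(1-x_u)\,\partial_uH(x)=\Pr[u\in P,\ R\cap P=\emptyset],\qquad x_u\,\partial_uH(x)=\Pr[R\cap P=\{u\}].
\]
If $A$ meets $P$, then either $R$ meets $P$ or the first event occurs for some $u\in A$. A union bound gives (a). The events $R\cap P=\{u\}$ are disjoint and each implies that $R$ meets $P$, which gives (b).

For (c), $H$ is nondecreasing, so raise $x$ until $\sum_ux_u=k$. If $x$ is not integral, it has two fractional coordinates $i$ and $j$. Adding $s$ to $x_i$ and subtracting $s$ from $x_j$ makes $H$ a quadratic in $s$, whose $s^2$ coefficient is $\sum_vc_vr_{iv}r_{jv}\prod_{w\ne i,j}(1-r_{wv}x_w)\ge0$. So one endpoint of the feasible interval for $s$ is at least as good as $s=0$, and it has fewer fractional coordinates. Repeat until $x$ is integral.
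\end{proof}

\section{Guarantee for the attacker's updates}

\begin{proof}[Proof of Lemma~\ref{lem:attacker}]
Let $\delta_t=\sum_{u\in A}(1-x^t_u)\nabla^t_u-x^t\cdot\nabla^t$. Lemma~\ref{lem:cover}(a,b) gives
\[
f(S^t,A)-2F(x^t|S^t)\le\delta_t.
\]
For each update we exhibit a potential $\Phi\ge0$ and a constant $K$ such that
\begin{equation}\label{eq:drop}
\Phi(x^{t+1})\le\Phi(x^t)-\eta\delta_t+\eta^2K.
\end{equation}
Summing over $t$ then gives $\frac1T\sum_t\delta_t\le\Phi(x^1)/(\eta T)+\eta K$, which will be at most $\Delta$. Write $x$, $x'$ and $\nabla$ for $x^t$, $x^{t+1}$ and $\nabla^t$.

\emph{Euclidean update.} Let $\Phi(x)=\frac12\|x-1_A\|_2^2$, so that $\Phi(x^1)=\frac12(k-k^2/m)\le k/2$. Projection onto the convex set $\X$ does not increase the distance to $1_A\in\X$. Hence
\begin{equation}\label{eq:euclid}
\Phi(x')\le\Phi(x+\eta\nabla)\le\Phi(x)-\eta\,\nabla\cdot(1_A-x)+\eta^2mb^2/2.
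\end{equation}
Since $\nabla\cdot(1_A-x)\ge\delta_t$, we obtain \eqref{eq:drop} with $K=mb^2/2$.

\emph{Exponentiated update.} Every iterate lies in $(0,1]^m$ and has sum $k$. Indeed, if $x$ does, then $y\ge x$, so $\|y\|_1\ge k$ and $0<x'\le y\le1$. Let $\Phi(x)=\sum_{u\in A}\ln(1/x_u)\ge0$, so that $\Phi(x^1)=k\ln(m/k)$. We have
\[
y_u\ge x_ue^{\eta(1-x_u)\nabla_u},
\]
because $0\le\eta\nabla_u\le1$ makes the right side at most $x_ue^{\eta\nabla_u}$ and also at most $x_ue^{1-x_u}\le1$. Next, using $\ln s\le s-1$ and then $e^s\le1+s+s^2$ on $[0,1]$,
\[
k\ln\frac{\|y\|_1}{k}\le\|y\|_1-k\le\sum_{u\in C}x_u\big(e^{\eta\nabla_u}-1\big)\le\eta\,x\cdot\nabla+\eta^2kb^2.
\]
Substituting both bounds into $\Phi(x')-\Phi(x)=k\ln(\|y\|_1/k)-\sum_{u\in A}\ln(y_u/x_u)$ gives \eqref{eq:drop} with $K=kb^2$.
\end{proof}

\section{Defender best response}

\begin{proof}[Proof of Lemma~\ref{lem:defender}]
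Let $B$ attain the minimum, and put $g(S)=F(x|\emptyset)-F(x|S)$. Then $g(S)=H(1_S)$ for the coverage polynomial with $r=q$ and $c_v=\theta_v\big(1-\prod_u(1-p_{uv}x_u)\big)$. Since $H$ is affine in each variable, Lemma~\ref{lem:cover}(a) at the point $1_S$ reads
\[
g(B)-g(S)\le\sum_{u\in B}\big(g(S\cup\{u\})-g(S)\big).
\]
The right side is at most $k_d$ times the gain of a greedy step from $S$. The gap $g(B)-g(S)=F(x|S)-F(x|B)$ is initially at most $n$, so after $j$ steps it is at most $n(1-1/k_d)^j\le ne^{-j/k_d}$. This is at most $\epsilon$ once $j\ge k_d\ln(n/\epsilon)$.
\end{proof}

\section{Nondisjoint case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\E_{B\sim\sigma^*}[F(\cdot|B)]$ is a coverage polynomial, and it is at most $\tau$ at every $1_A$ with $|A|=k$. By Lemma~\ref{lem:cover}(c), it is at most $\tau$ at $x^t\in\X$. Lemma~\ref{lem:defender} therefore gives $F(x^t|S^t)\le\tau+\epsilon$ for all $t$, and Lemma~\ref{lem:attacker} gives $\mathrm{val}(\hat\sigma_T)\le2(\tau+\epsilon)+\Delta$.

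At the stated step sizes, $\Delta=LD/\sqrt T$ for the Euclidean update and $\Delta=\sqrt2\,kb\big(\ln(m/k)+\frac12\big)/\sqrt T$ for the exponentiated update. Since $\ln m\ge\frac12$, both are at most $2\sqrt2LD/\sqrt T$.
\end{proof}

\section{Concave payoffs}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Let $P_v$ contain each channel $u$ independently with probability $p_{uv}$, and write $x(P)=\sum_{u\in P}x_u$. Then
\[
G(x|S)=\sum_{v\in V}\theta_v\prod_{u\in S}(1-q_{uv})\ \E\big[1-e^{-x(P_v)}\big].
\]
Thus $G(\cdot|S)$ is concave, its partial derivatives on $\X$ lie in $[0,b]$, and $G(1_A|S)\ge(1-1/e)f(S,A)$.

Given $x\in\X$, form an attack $R$ from $k$ independent draws, each yielding channel $u$ with probability $x_u/k$ and nothing with the remaining probability. It misses a fixed set $P$ with probability $(1-x(P)/k)^k\le e^{-x(P)}$, so $G(x|B)\le\E[f(B,R)]$ for every $B$. Since $|R|\le k$, averaging over $B\sim\sigma^*$ gives $\min_{|B|\le k_d}G(x|B)\le\tau$. Lemma~\ref{lem:defender}, applied at $z_u=1-e^{-x^t_u}$, now gives $G(x^t|S^t)\le\tau+\epsilon$. By concavity, for $|A|=k$,
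\[
(1-1/e)f(S^t,A)\le G(1_A|S^t)\le\tau+\epsilon+\nabla^t\cdot(1_A-x^t).
\]
Inequality \eqref{eq:euclid} holds for any $\nabla\in[0,b]^m$. Summing it over $t$ shows that the last term averages to at most $k/(2\eta T)+\eta mb^2/2=LD/\sqrt T$.
\end{proof}

\end{document}
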